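# The Query Complexity of Pointwise Accurate Proximal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to realize the restricted Gaussian oracle (RGO) when the output density is nowhere allowed to exceed the target. Every exact implementation meets this requirement. For potentials with $\alpha$-Hölder gradient, we determine, up to logarithms, the largest stepsize $\eta_*$ at which it can be met with polylogarithmically many queries. At a larger stepsize $\eta$, every algorithm needs $\tilde\Omega(\sqrt{\eta/\eta_*})$ queries. In particular, exact sampling from a well-conditioned log-concave distribution on $\mathbb R^d$ takes $\tilde\Omega(d^{1/4})$ value and gradient queries in expectation, although $d^{o(1)}$ queries suffice in total variation. For smooth potentials we give a matching algorithm in max-divergence. The query complexity of well-conditioned log-concave sampling in max-divergence is therefore $\tilde\Theta(d^{1/4})$.

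## 1 Introduction

Sampling from a density proportional to $\exp(-f)$ is a basic task in statistics and scientific computing. Most guarantees for it are stated in total variation, which permits large relative errors on rare events. Perfect simulation, pure differential privacy and the classical definition of a warm start all require a pointwise bound on the output density.

The alternating sampling framework (ASF) of Lee et al. (2021) reduces sampling to the RGO, which samples from $\exp(-f(x)-\|x-y\|^2/(2\eta))$. Liang and Chen (2023) realized the RGO exactly, by rejection sampling, when $f'$ is $\alpha$-Hölder with constant $L_\alpha$. With $M=L_\alpha^{2/(1+\alpha)}$, they use $\tilde O(1)$ queries at stepsize $\eta\asymp 1/(Md)$. Fan et al. (2023) allowed a small error and raised the stepsize, up to logarithms, to

$$\eta_*=\frac{1}{M d^{\alpha/(1+\alpha)}}.$$

For smooth $f$, even $\eta\asymp1/M$ is now possible with $d^{o(1)}$ queries, if the error is measured in total variation (OpenAI, 2026; Guo et al., 2026).

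In this paper we ask whether the pointwise guarantee of rejection sampling can also be had at such a cost. It cannot, and for smooth potentials we find its price.

We make three contributions. i) We prove a lower bound for every randomized RGO with a pointwise guarantee. It shows that $\eta_*$ is the optimal stepsize for all $\alpha\in(0,1]$, and it separates exact from approximate log-concave sampling by a power of $d$. ii) We show that without function values the stepsize $1/(Md)$ cannot be improved. iii) For smooth potentials we give an algorithm that matches the first lower bound.

Table 1 summarizes these results. A *dominated* sampler may report failure with small probability, but its output measure never exceeds the target.

**Table 1: Queries for one call of the RGO.**

| Source | Guarantee | Stepsize | Queries |
|---|---|---|---|
| Liang and Chen (2023) | exact | $\eta\lesssim 1/(Md)$ | $\tilde O(1)$ |
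| Fan et al. (2023) | total variation | $\eta\lesssim\eta_*$, up to logs | $\tilde O(1)$ |
| OpenAI (2026), Guo et al. (2026) | total variation, $\alpha=1$ | $\eta\lesssim1/M$ | $d^{o(1)}$ |
| this paper (Thm. 3.5) | exact or dominated | $\eta\lesssim1/M$ | $\tilde\Omega(\sqrt{\eta/\eta_*})$ |
| this paper (Prop. 3.6) | exact or dominated, gradients only | $\eta\lesssim1/M$ | $\Omega(\sqrt{\eta Md})$ |
| this paper (Thm. 4.5) | dominated, $\alpha=1$ | $\eta\lesssim1/M$ | $\tilde O(\sqrt{\eta/\eta_*})+d^{o(1)}$ |

**Related works:** Chewi et al. (2023) and OpenAI (2026) prove query lower bounds for log-concave sampling. At constant condition number, the bounds we know of are logarithmic in $d$. Ge et al. (2020) prove a polynomial bound for a different task, estimating the normalizing constant. Max-divergence guarantees on convex bodies appear in Mangoubi and Vishnoi (2022) and Kook and Zhang (2025). For Lipschitz potentials ($\alpha=0$), a dimension-free approximate RGO is due to Gopi et al. (2022), and an exact one appears in arXiv:2612.35381. Our lower bound rules out such an exact oracle at stepsize $\asymp1/M$ for every $\alpha>0$.

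Our algorithm uses over-relaxation (Adler, 1981) and the boomerang process (Bierkens et al., 2020). Their combination with the ASF follows the proximal bouncy particle sampler of Chen et al. (2026), which attains $d^{1/4}$ for approximate sampling from a warm start. Zhang et al. (2026) obtain warm starts in Rényi divergence of finite order at this rate. Our analysis draws on entropic hypocoercivity (Lu, 2026; Li and Lu, 2026) and shifted couplings (Altschuler and Chewi, 2024). We add a test with function values that makes the bounces safe pointwise, and a hypercontractive estimate for the resulting discrete chain.

## 2 Problem formulation and Background

Let $d\ge2$ and $\alpha\in(0,1]$. Following Liang and Chen (2023), we call $f$ *$L_\alpha$-$\alpha$-semi-smooth* if

$$\|f'(u)-f'(v)\|\le L_\alpha\|u-v\|^\alpha,\qquad u,v\in\mathbb R^d. \tag{1}$$

**Algorithm 1: Alternating Sampling Framework (Lee et al., 2021)**

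1. Draw $y\sim\mathcal N(x,\eta I)$.
2. Draw a new $x$ from $\pi^{X|Y}(x\mid y)\propto\exp(-f(x)-\|x-y\|^2/(2\eta))$.

Step 2 is the RGO. A query at $x$ returns $(f(x),f'(x))$. An implementation may be randomized and adaptive, and computation between queries is free. It returns a point or reports failure, so the law $\nu$ of its output is a sub-probability measure.

**Definition 2.1.** An implementation is *$W$-dominated with failure probability $\varepsilon$* if, for all $y$ and all $f$ satisfying (1),

$$\nu\le W\,\pi^{X|Y}(\cdot\mid y),\qquad \nu(\mathbb R^d)\ge1-\varepsilon.$$

It is *dominated* if $W=1$.

The max-divergence of $\nu$ from $\pi$ is $\log\operatorname{ess\,sup} d\nu/d\pi$. Suppose a sampler has max-divergence at most $\log W$ and uses $N$ queries in expectation. Stopping it after $2N$ queries makes it $W$-dominated with failure probability $1/2$. Exact samplers are the case $W=1$. Conversely, repeating a dominated sampler until it succeeds gives max-divergence at most $\log\frac1{1-\varepsilon}$.

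Put

$$\beta=L_\alpha\eta^{(1+\alpha)/2},\qquad N_*=\sqrt{\eta/\eta_*}=(\beta d^{\alpha/2})^{1/(1+\alpha)}.$$

We assume $\beta\le1/2$ throughout, so $N_*\le d^{1/4}$. For $\alpha=1$ and $\beta=1/2$, the RGO targets are, up to scaling, all densities $e^{-F}$ with $\frac12I\preceq\nabla^2F\preceq\frac32I$.

Write $\gamma=\mathcal N(0,I_d)$ and $\pi_g\propto e^{-g}\gamma$. For a probability measure $\rho$ and a sub-probability measure $\nu$, let $H(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho$. The letters $c,C$ denote positive universal constants.

**Lemma 2.2.** With $O(\log(2+\sqrt\eta\|f'(y)\|))$ deterministic queries one can find $w$ such that the substitution $x=w+\sqrt\eta z$ turns $\pi^{X|Y}(\cdot\mid y)$ into $\pi_g$, where $g$ is $\beta$-$\alpha$-semi-smooth and $\|\nabla g(0)\|\le\beta$.

The next theorem is used only to initialize the algorithm of Section 4. It is the case of condition number $3$ of the log-Sobolev guarantee of Guo et al.

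**Theorem 2.3 (Guo et al., 2026, building on OpenAI, 2026).** Let $F\in C^2$ satisfy $\frac12I\preceq\nabla^2F\preceq\frac32I$ and $\|\nabla F(0)\|\le1$. For every $\theta>0$ there is a constant $C_\theta$ such that $C_\theta(d/\varepsilon)^\theta$ queries suffice to sample within total variation distance $\varepsilon\in(0,1/2]$ of the density proportional to $e^{-F}$.

Section 3 proves the lower bounds and Section 4 gives the matching algorithm. Section 5 states what remains open. Appendix A lists standard facts, and Appendix B contains the proofs omitted from the main text.

## 3 Lower bounds for semi-smooth potentials

By scaling, take $y=0$ and $\eta=1$, so the target is $\pi_g$ with $g$ being $\beta$-$\alpha$-semi-smooth.

The output of a sampler lies at distance about $\sqrt d$ from the origin, and $N$ queries leave gaps of length about $\sqrt d/N$ in its direction. We raise the potential by a staircase whose steps lie in those gaps. This lowers the target density at the output and changes no observed gradient. It does change the observed values, and we conceal that change in a Gaussian random field.

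Fix an even $k\in C^\infty(\mathbb R)$ supported in $[-1,1]$ with $\int k^2=1$. For $r>0$, define $\Phi_r(x)\in L^2(\mathbb R^d)$ and a probability density $p_r$ by

$$\Phi_r(x)(z)=r^{-d/2}\prod_{i=1}^d k\Big(\frac{z_i-x_i}{r}\Big),\qquad p_r=\Phi_r(0)^2.$$

Let $\Xi_r$ be the centered Gaussian field with covariance $\langle\Phi_r(x),\Phi_r(x')\rangle^2$. The *jet* of a function at a point is the pair formed by its value and gradient.

**Lemma 3.1.** The field $\Xi_r$ has smooth paths, and its jets at distinct points have a nonsingular joint covariance. If $r\ge1/d$, then with probability at least $1-3d^{-d}$,

$$\|\nabla^m\Xi_r(x)\|_{\rm op}\le Cr^{-m}\sqrt{d\log d}\qquad\text{for all }\|x\|\le4\sqrt d,\ m=0,1,2.$$

The next lemma holds however closely the queries are clustered.

**Lemma 3.2.** Let $\Lambda(\phi)=\sum_{i=1}^N\big(a_i\phi(y_i)+\langle b_i,\nabla\phi(y_i)\rangle\big)$. If $|\psi|\le B$ on the cubes $y_i+[-r,r]^d$, then

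$$|\Lambda(\psi*p_r)|^2\le2NB^2\operatorname{Var}\Lambda(\Xi_r).$$

*Proof.* We may set $\psi=0$ outside the cubes. With $\Phi_i=\Phi_r(y_i)$, the operator

$$T=\sum_i\big(a_i\Phi_i\otimes\Phi_i+\partial_{b_i}\Phi_i\otimes\Phi_i+\Phi_i\otimes\partial_{b_i}\Phi_i\big)$$

has rank at most $2N$, and $\|T\|_{\rm HS}^2=\operatorname{Var}\Lambda(\Xi_r)$. Since $(\psi*p_r)(x)=\langle\Phi_r(x),\psi\Phi_r(x)\rangle$, we have $\Lambda(\psi*p_r)=\operatorname{tr}(T\psi)$, where $\psi$ acts by multiplication. This trace is at most $B\sqrt{2N}\|T\|_{\rm HS}$ in absolute value. ∎

We now build the hard potentials. In this section $\ell=\log d$, and $N$ is an integer with

$$1\le N\le c_1N_*/\ell^3. \tag{2}$$

The constants $c_2,c_3$ below are chosen small, and $c_1$ is chosen small after them. In particular, (2) forces $d$ to be large. Set

$$P=\frac{\sqrt d}{16N},\quad r_1=\frac{P}{8\sqrt\ell},\quad \Gamma=c_2\beta r_1^\alpha,\quad \tau=\frac{\Gamma}{\sqrt d\,\ell^{3/2}},\quad a=\frac{c_3P^2\tau^2}{\ell},\quad K=aN.$$

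Then $1\le r_1\le\sqrt d$, $\Gamma\le c_2\sqrt d$ and $\tau\le1$. Substitution gives

$$a\ge c\,(N_*/N)^{2+2\alpha}\ell^{-5}\ge20\ell,\qquad a/P\le\Gamma,\qquad K\le\Gamma\sqrt d\le d/1000. \tag{3}$$

*The field.* Let $r_j=2^{j-1}r_1$ and $\sigma_j=\tau r_j$ for $1\le j\le J$, where $J\le C\ell$ is determined by $\sqrt d\le r_J<2\sqrt d$. Let $r_0=1/d$ and $\sigma_0=\tau d^{-5}$. Define $\Xi=\sum_{j=0}^J\sigma_j\Xi_{r_j}$, with independent summands.

*The staircases.* Divide $\mathbb R$ into the cells $[iP,(i+1)P)$. Exactly $4N$ of them lie in $[\sqrt d/4,\sqrt d/2)$. Let $A$ range over the sets of $N$ such cells, of which there are at most $16^N$. Let $u$ range over $\{\pm d^{-1/2}\}^d$. Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$, and put

$$\phi^0_{u,A}(x)=a\sum_{I\in A}S\Big(\frac{\langle u,x\rangle-\inf I}{P}\Big),\qquad \phi_{u,A}=\phi^0_{u,A}*p_{r_0}.$$

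*The potentials.* Let $\chi(x)=1-S(\|x\|/\sqrt d-3)$, and define

$$g_0=\chi\,\Xi,\qquad g_{u,A}=\chi\,(\Xi+\phi_{u,A}).$$

Finally, let $E=\{x:\|x\|_1\ge0.6d,\ \|x\|\le3\sqrt d\}$. Partition $E$ into sets $E_u$ according to the signs of the coordinates, so that $\langle u,x\rangle\ge0.6\sqrt d$ on $E_u$.

**Lemma 3.3.** With probability at least $1-4^{-d}$, the function $g_0$ and all the functions $g_{u,A}$ are $\beta$-$\alpha$-semi-smooth, and

$$\pi_{g_0}(E^c)\le e^{-d/200},\qquad \pi_{g_{u,A}}(E_u)\le2e^{-K}\pi_{g_0}(E_u). \tag{4}$$

**Proposition 3.4.** Let $y_1,\dots,y_N$ be distinct, and let $\Sigma$ be the covariance of the jets of $\Xi$ at these points. For each $u$ there is an $A$ such that the vector $m$ of jets of $\phi_{u,A}$ satisfies

$$m=\big((ak_i,0)\big)_{i\le N}\ \text{ with }k_i\in\{0,\dots,N\},\qquad m^\top\Sigma^{-1}m\le K/4.$$

*Proof.* Discard each cell containing some $\langle u,y_i\rangle$, together with its two neighbors. At least $N$ of the $4N$ cells remain, and we choose $A$ among them. Then $\phi^0=\phi^0_{u,A}$ is constant on each slab $|\langle u,x-y_i\rangle|\le P$, which gives the form of $m$.

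By telescoping, $\phi_{u,A}=\sum_{j=0}^J\psi_j*p_{r_j}$, where

$$\psi_j=(\phi^0-\phi^0*p_{r_{j+1}})*p_{r_0}*\dots*p_{r_{j-1}}\quad(j<J),\qquad \psi_J=\phi^0*p_{r_0}*\dots*p_{r_{J-1}}.$$

Let $Z\sim p_1$. Its coordinates are independent, symmetric and bounded by $1$. Since $\phi^0$ is a $(Ca/P)$-Lipschitz function of $\langle u,x\rangle$ and $\mathbb E|\langle u,Z\rangle|\le1$, we have $|\psi_j|\le Car_j/P$ for $1\le j<J$. Also $|\psi_J|\le K\le ar_J/P$. On the cubes $y_i+[-r_0,r_0]^d$, Hoeffding's inequality gives

$$|\psi_0|\le K\,\mathbb P\big(r_1|\langle u,Z\rangle|>P/2\big)\le2Kd^{-8}\le ad^{-5}/P.$$

Thus Lemma 3.2 applies to each $\psi_j$ with $B=Ca\sigma_j/(P\tau)$. Summing over $j$ and using the Cauchy–Schwarz inequality, for every $\Lambda$,

$$\Lambda(\phi_{u,A})^2\le\frac{CN\ell a^2}{P^2\tau^2}\operatorname{Var}\Lambda(\Xi)=Cc_3K\operatorname{Var}\Lambda(\Xi).$$

The supremum of $\Lambda(\phi_{u,A})^2/\operatorname{Var}\Lambda(\Xi)$ over $\Lambda\ne0$ is $m^\top\Sigma^{-1}m$. ∎

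**Theorem 3.5.** Suppose a $W$-dominated RGO with failure probability $1/2$ makes at most $N$ queries, where $N$ satisfies (2). Then

$$\log W\ge\frac{c\,N_*^{2+2\alpha}}{N^{1+2\alpha}\log^5d}.$$

Consequently, if $N_*\ge C\log^3d$, every exact RGO, and every RGO with max-divergence at most $1$, makes $\Omega(N_*/\log^3d)$ queries in expectation on some smooth $f$ satisfying (1).

*Proof.* By (3), it suffices to rule out $W\le e^{K/4}$.

We give the algorithm the jets of $\Xi+\phi$, where $\phi$ is $0$ or some $\phi_{u,A}$. These determine the jets of $\chi(\Xi+\phi)$. We may assume that it queries exactly $N$ distinct points and reports failure wherever its behavior is undefined. Write $\mathbb P_0$ and $\mathbb P_{u,A}$ for the resulting laws, which include the randomness of $\Xi$.

Fix the random seed. The answers $t=(t_1,\dots,t_N)$ determine the query points, and hence the covariance $\Sigma(t)$ of the jets of $\Xi$ and the vector $m_\phi(t)$ of jets of $\phi$. Multiplying the successive conditional Gaussian densities shows that $t$ has density $\mathcal N(t;m_\phi(t),\Sigma(t))$.

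For each of the $(N+1)^N$ fixed vectors $m$ of the form in Proposition 3.4, define

$$L_{\pm m}(t)=\frac{\mathcal N(t;\pm m,\Sigma(t))}{\mathcal N(t;0,\Sigma(t))}.$$

Then $L_mL_{-m}=\exp(-m^\top\Sigma^{-1}m)$. Integrating out $t_N,\dots,t_1$ in turn gives $\mathbb E_0L_{-m}=1$. So, with $\mathbb P_0$-probability at least $7/8$, we have $L_{-m}\le8(N+1)^N$ for all $m$ simultaneously.

By domination and (4), the output $X$ lies in $E$ with $\mathbb P_0$-probability at least $\frac12-4^{-d}-We^{-d/200}\ge\frac38$. Both events therefore occur with probability at least $1/4$.

When they do, take the $u$ with $X\in E_u$, and take $A$ and $m$ from Proposition 3.4. The likelihood ratio of $\mathbb P_{u,A}$ to $\mathbb P_0$ at the observed answers is $L_m\ge e^{-K/4}/(8(N+1)^N)$. Hence

$$\sum_{u,A}\mathbb P_{u,A}(X\in E_u)\ge\frac{e^{-K/4}}{32(N+1)^N}.$$

On the other hand, domination, Lemma 3.3 and the disjointness of the sets $E_u$ give

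$$\sum_{u,A}\mathbb P_{u,A}(X\in E_u)\le16^N\big(2We^{-K}+2^d4^{-d}\big)\le3\cdot16^Ne^{-3K/4}.$$

Together these imply $e^{K/2}\le96\cdot16^N(N+1)^N\le d^{3N}$, which contradicts $K\ge20N\ell$. The last assertion follows from the truncation described after Definition 2.1. ∎

For $\alpha=1$ and $\beta=1/2$, the bound reads $\log W\ge\tilde\Omega(d/N^3)$. Thus every sampler that uses $d^{o(1)}$ queries overshoots some well-conditioned target by a factor $\exp(d^{1-o(1)})$.

Without function values, no random field is needed and the bound is stronger.

**Proposition 3.6.** If queries return only gradients, no $2$-dominated RGO with failure probability $1/2$ makes at most $N$ queries when $1\le N\le c\sqrt{\eta Md}$.

*Proof.* Use the potentials $0$ and $\phi_{u,A}$, with $P=\sqrt d/(16N)$ and $a=10$. Their gradients have Hölder constant at most $CP^{-1-\alpha}\le\beta$. For any queries and any $u$, the set $A$ chosen in the proof of Proposition 3.4 makes all answers zero. The two estimates in the preceding proof become $\frac14\le\sum_{u,A}\mathbb P_{u,A}(X\in E_u)\le4\cdot16^Ne^{-10N}$, which is false. ∎

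The threshold $\eta_*$ in Theorem 3.5 is sharp for every $\alpha$. This follows from the truncated rejection step of Gopi et al. (2022) and Fan et al. (2023), whose error is one-sided.

**Proposition 3.7.** Let $\varepsilon\in(0,1/2]$ and $\beta d^{\alpha/2}\le c/\log(1/\varepsilon)$. There is a dominated RGO with failure probability $\varepsilon$ that uses $O(\log(1/\varepsilon))$ queries beyond those of Lemma 2.2.

## 4 A matching algorithm for smooth potentials

Let $\alpha=1$ and $f\in C^2$. By Lemma 2.2, the target is $\pi_g$ with $\|\nabla^2g\|\le\beta$ and $\|\nabla g(0)\|\le\beta$. Fix $\varepsilon\in(0,1/2]$ and a large universal constant $C_1$. In this section,

$$\ell=C_1\log(d/\varepsilon),\qquad h=\ell^{-4}(1+\beta\sqrt d)^{-1/2},\qquad b=\beta h^2,\qquad R=10\sqrt{d\ell}.$$

Note that $b\sqrt d\le\ell^{-8}$ and $b\ell^4\le h$.

We work with the joint law $\mu(dx,dy)=\pi_g(dx)\,\mathcal N(x,h^2I)(dy)$ of an inner ASF. Write $\lambda_y=\mu(dx\mid y)$. Resampling the two blocks in turn takes about $h^{-2}$ steps to mix. We instead reflect each block, approximately, about its conditional mean, which takes about $h^{-1}$ steps.

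The law $\lambda_y$ is an RGO target for $g$, with stepsize $h^2/(1+h^2)$ and center $y/(1+h^2)$. By Lemma 2.2, after a translation and a scaling by at most $h$, each conditional of $\mu$ has the form

$$\pi_V,\qquad \|\nabla^2V\|\le b,\quad\|\nabla V(0)\|\le b. \tag{5}$$

For the $y$-block, $V=0$.

The reflection is a half-turn of a harmonic oscillator, corrected by bounces. We cap the bounce rate to limit the number of queries. The capped process can pass through narrow steps like those of Proposition 3.6. Step 4 removes the resulting excess mass.

**Algorithm 2: Audited Reflection for $\pi_V$, with input $z$**

1. Draw $\xi\sim\gamma$, $s_0\sim\mathcal N(-1,1)$ and $v(0)\sim\mathcal N(0,I_{d+1})$. Set $\omega=\nabla V(\xi)$, $\zeta(0)=(z+\omega,s_0)$ and $U(x,s)=V(x-\omega)-\langle\omega,x\rangle+s$. Fail if $\|\xi\|>R$ or $\|(\zeta(0),v(0))\|>R$.
2. Draw independent Poisson processes $\mathcal T,\mathcal T'$ on $[0,\pi]$ with rates $2\ell$ and $3\ell$. Fail if either has more than $20\ell$ points.
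3. Follow $\dot\zeta=v$, $\dot v=-\zeta$ on $[0,\pi]$. At each $t\in\mathcal T$, compute $\sigma=\langle\nabla U(\zeta),v\rangle$ and fail if $\sigma>2\ell$. Otherwise, with probability $\sigma_+/(2\ell)$, *bounce*: replace $v$ by $v-2\sigma\nabla U/\|\nabla U\|^2$.
4. Let $\varphi(t)=U(\zeta(t))$, and call $[t,t']$ *steep* if $|\varphi(t')-\varphi(t)|>\ell(t'-t)$. The bounces cut $[0,\pi]$ into segments. Fail if a segment is steep. Call a dyadic subinterval of a segment *suspect* if its generation is less than $j_0=\lceil\log_2(4R^2)\rceil$ and one of its halves is steep. Fail if a point of $\mathcal T'$ lies in a suspect interval.
5. Return $z'$, the first $d$ coordinates of $\zeta(\pi)$ minus $\omega$.

The extra coordinate ensures $\|\nabla U\|\ge1$. Each point of $\mathcal T'$ is tested with $O(j_0)$ function values, so the algorithm makes $O(\ell^2)$ queries.

**Lemma 4.1.** Assume (5). Let $\mathcal R$ be the sub-Markov kernel of Algorithm 2, and let $m$ be the mean of $\pi_V$. Then:

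a) $\pi_V\mathcal R\le\pi_V$;

b) on input $z\sim\pi_V$, the failure probability is at most $Ce^{-\ell}$;

c) every probability law $Q$ of $(z,z')$ satisfies $\|\mathbb E_Q(z+z')-2m\|^2\le Ch^2\big(1+H(Q|\pi_V\otimes\mathcal R)\big)$.

*Proof.* The flow and the bounces preserve $\|(\zeta,v)\|$. If step 1 succeeds, then $\|\omega\|\le1$, $\|\nabla U\|^2\le2$ along the path, and $|\varphi''|\le R^2$ on each segment. Given $\xi$, the input $z\sim\pi_V$ makes the law of $(\zeta(0),v(0))$ proportional to $e^{-U(\zeta)}$ times the standard Gaussian.

a) Fix $\xi$. Consider the process that never fails and bounces at rate $\kappa(\varphi')$, where $\kappa(\sigma)=\min(\sigma_+,2\ell)$. A path is described by its initial state and its bounce times $t_i$. Relative to Gaussian measure times Lebesgue measure, its density is proportional to

$$\mathsf p=e^{-\varphi(0)}\prod_i\kappa(\varphi'(t_i-))\,\exp\Big(-\int_0^\pi\kappa(\varphi')\Big).$$

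Reversing time and negating velocities preserves the reference measure, since rotations and bounces preserve the Gaussian. A bounce changes the sign of $\varphi'$. The density $\mathsf p^{\rm rev}$ of the reversed path therefore satisfies

$$\mathsf p=\mathsf p^{\rm rev}\exp\int_0^\pi\big(\varphi'-[\varphi']\big), \tag{6}$$

where $[\cdot]$ denotes truncation to $[-2\ell,2\ell]$.

Suppose step 1 succeeds and no segment is steep. Let $\mathcal S$ be the union of the suspect intervals. A point outside $\mathcal S$ lies in an interval of generation $j_0$ that is not steep. At such a point $|\varphi'|\le\ell+\pi2^{-j_0}R^2\le2\ell$, so the integrand in (6) vanishes.

A maximal suspect interval is either a segment or half of an interval that is not suspect. In both cases it is not steep. Hence $\int_{\mathcal S}\varphi'\le\ell|\mathcal S|$, and the integral in (6) is at most $3\ell|\mathcal S|$.

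The process $\mathcal T'$ avoids $\mathcal S$ with probability $e^{-3\ell|\mathcal S|}$. Successful paths thus have density at most $\mathsf p^{\rm rev}$, under which the output has law $\pi_V$.

b) With the uncapped rate $\sigma_+$, the calculation leading to (6) gives $\mathsf p=\mathsf p^{\rm rev}$ on every time interval, so the uncapped process is stationary. For that process, at a fixed time, the event $\{|\varphi'|>\ell/2,\ \|\zeta\|\le R,\ \|\xi\|\le R\}$ has probability at most $2e^{-\ell^2/16}$.

When step 1 succeeds, $|\varphi'|$ is $R^2$-Lipschitz, also across bounces. A union bound over $O(R^2)$ times gives $\sup|\varphi'|\le\ell$ outside an event of probability $e^{-\ell}$. In that case the capped and uncapped processes agree, and no interval is steep. Gaussian and Poisson tail bounds handle steps 1 and 2.

c) Extend $Q$ to the internal variables of the algorithm, using their conditional law given $(z,z')$ and success. This leaves $\mathcal H=H(Q|\pi_V\otimes\mathcal R)$ unchanged.

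Let $z(t)+\omega$ and $\bar v$ be the first $d$ coordinates of $\zeta(t)$ and $v(0)$. On success,

$$z+z'=-2\omega-\sum_{t\in\mathcal T}\theta_t\sin t\,\big(\nabla V(z(t))-\omega\big),\qquad0\le\theta_t\le4\ell.$$

Each bounce changes $v$ by at most $4\ell$, so $\|z(t)-z\cos t-\bar v\sin t\|\le C\ell^2$.

Let $\bar\omega=\mathbb E_\gamma\nabla V$. Integration by parts gives $m=-\mathbb E_{\pi_V}\nabla V$, and (F2) gives $W_2(\pi_V,\gamma)\le1$. Thus $\|m+\bar\omega\|\le b$. For a unit vector $u$, the function $\psi=\langle u,\nabla V-\bar\omega\rangle$ is $b$-Lipschitz with $\mathbb E_\gamma|\psi|\le b$, and

$$|\langle u,z+z'-2m\rangle|\le Cb\ell^4+C\ell^2|\psi(\xi)|+4\ell\sum_{t\in\mathcal T}|\psi(z\cos t+\bar v\sin t)|.$$

Let $w(\mathcal T)$ be the $W_2$ distance from the $Q$-law of $(z,\bar v,\xi)$ given $\mathcal T$ to $\pi_V\otimes\gamma\otimes\gamma$. By (F1) and (F2), $\mathbb E_Qw(\mathcal T)^2\le4\mathcal H$. Given $\mathcal T$, each $|\psi|$ term has mean at most $b(2+w(\mathcal T))$. The right side therefore has mean at most $Cb\ell^4(1+\sqrt{\mathcal H})$, and $b\ell^4\le h$. ∎

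Reflections need a little friction in order to mix. A *refreshment* of $z$ is one step of Algorithm 1 for $\pi_V$ with stepsize $h$. It draws $s\sim\mathcal N(z,hI)$, fails if $\|s\|>R$, and resamples $z$ given $s$ by Proposition 3.7 with failure probability $e^{-\ell}$. Its kernel $\mathcal F$ uses $O(\ell)$ queries and satisfies parts a) and b) of Lemma 4.1.

**Lemma 4.2.** For a probability law $Q$ of $(z,z')$, let $D=H(Q_z|\pi_V)$ and $\mathcal E=\mathbb E_QH(Q_{z'|z}|\mathcal F(z,\cdot))$. Then

$$H(Q_{z'}|\pi_V)\le(1-h/7)D+2\mathcal E,\qquad\|\mathbb E_Q(z'-z)\|^2\le C(h^2D+h\mathcal E).$$

A *half-step* keeps one block of $(x,y)$ and applies a refreshment and then a reflection to the other, in the coordinates (5). It fails if the kept block has norm greater than $R$. We alternate the two blocks. Each half-step makes $O(\ell^2)$ queries, and maps $\mu$ to a measure that is at most $\mu$ and has mass at least $1-Ce^{-\ell}$.

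The speed-up comes from the following stability property. A joint law is close to $\mu$ if its conditionals are roughly right and their means are very accurate.

**Lemma 4.3.** Let $\nu$ be a probability law with $H(\nu|\mu)<\infty$, and let $m(y)$ be the mean of $\lambda_y$. Define

$$D(\nu)=\mathbb E_\nu H\big(\nu_{y|x}\,|\,\mathcal N(x,h^2I)\big)+\mathbb E_\nu H(\nu_{x|y}|\lambda_y),$$

$$B(\nu)=h^{-4}\Big(\mathbb E_\nu\|\mathbb E_\nu[y|x]-x\|^2+\mathbb E_\nu\|\mathbb E_\nu[x|y]-m(y)\|^2\Big).$$

Then $H(\nu|\mu)\le C\log(1/h)\,\big(D(\nu)+B(\nu)\big)$.

**Proposition 4.4.** There is an even $n\le Ch^{-1}\log(1/h)$ with the following property. Let $T$ be the operator that evolves densities relative to $\mu$ through $n$ half-steps. For every $q\ge2$, with conjugate exponent $q'$, some $J\le C\log q$ satisfies

$$\|T^J\|_{L^{q'}(\mu)\to L^q(\mu)}\le n^{C_2},$$

where $C_2$ is universal.

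*Proof.* Let $\mathbb P$ be the sub-probability law of the states $Z_0,\dots,Z_n$ with $Z_0\sim\mu$. Let $Q$ be any probability law with $H(Q|\mathbb P)<\infty$, and let $\nu_k$ be the $Q$-law of $Z_k$. Put $H_k=H(\nu_k|\mu)$. By the chain rule, $H(Q|\mathbb P)=H_0+\mathcal E$, where $\mathcal E=\sum_k\mathcal E_k$ and $\mathcal E_k\ge0$ is the contribution of half-step $k$.

Consider the conditional law of the updated block given the kept block, before and after half-step $k$. Let $D_k,D_k'$ be its expected relative entropies with respect to the conditional of $\mu$. Let $e_k,e_k'$ be the errors of its mean. Applying Lemmas 4.1 and 4.2 given the kept block, together with (F1) and (F2), gives

$$D_k'\le(1-h/7)D_k+2\mathcal E_k,\qquad \mathbb E\|e_k+e_k'\|^2\le Ch^4(1+D_k)+Ch^3\mathcal E_k,\qquad\mathbb E\|e_k\|^2\le4h^2D_k. \tag{7}$$

Since $H_k-H_{k-1}=D_k'-D_k$, it follows that

$$h\sum_kD_k\le7(H_0+2\mathcal E),\qquad H_n\le H_k+2\mathcal E\quad(k\le n). \tag{8}$$

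Take probability weights $w_k\propto\min(k,n-k)^2$ and set $\nu=\sum_kw_k\nu_k$. They satisfy $w_k\le C/n$ and $(w_k-w_{k-1})^2/(w_k+w_{k-1})\le C/n^3$.

Because $w_0=w_n=0$, the measure $\nu$ is the sum of $w_{k-1}\nu_{k-1}+w_k\nu_k$ over odd $k$, and also over even $k$. In each such pair, the kept block has the same marginal. Convexity and the Cauchy–Schwarz inequality give

$$D(\nu)\le\frac Cn\sum_k(D_k+D_k'),$$

$$h^4B(\nu)\le\sum_k\frac{\mathbb E\|w_{k-1}e_k+w_ke_k'\|^2}{w_{k-1}+w_k}\le\sum_k\Big(\frac Cn\mathbb E\|e_k+e_k'\|^2+\frac C{n^3}\mathbb E\|e_k\|^2\Big).$$

For $nh\ge1$, (7) and (8) now yield $D(\nu)+B(\nu)\le C\big(1+(H_0+\mathcal E)/(nh)\big)$.

The difference $\sum_kw_kH_k-H(\nu|\mu)$ is the mutual information between the index and the state, so it is at most $\log n$. Take $nh$ to be a large multiple of $\log(1/h)$. Lemma 4.3 and (8) then give, for a universal $C_0\ge2$,

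$$H_n\le\tfrac12H_0+C_0(\mathcal E+\log n). \tag{9}$$

For bounded $\rho,\psi\ge0$, apply (9) to $Q\propto\rho(Z_0)\psi(Z_n)\mathbb P$. Let $1/p_0=1-1/(2C_0)$ and $1/p_1=1-1/C_0$. By (F1),

$$\begin{aligned}\log\int\psi\,T\rho\,d\mu&=\mathbb E_Q\log\rho(Z_0)+\mathbb E_Q\log\psi(Z_n)-H_0-\mathcal E\\&\le\log\big(\|\rho\|_{p_0}\|\psi\|_{C_0}\big)+\frac{H_n}{C_0}-\frac{H_0}{2C_0}-\mathcal E\le\log\big(n\|\rho\|_{p_0}\|\psi\|_{C_0}\big).\end{aligned}$$

Thus $\|T\|_{p_0\to p_1}\le n$. Also, $T$ is a contraction on $L^1(\mu)$ and on $L^\infty(\mu)$.

Riesz–Thorin interpolation with $L^1$ takes the reciprocal exponent from $1-t/(2C_0)$ to $1-t/C_0$, with norm at most $n^t$. We use this for $t=2^{-j},\dots,\frac12,1$, where $j=\lceil\log_2q\rceil$. Interpolation with $L^\infty$ takes the exponent from $p_0/t$ to $p_1/t$, again with norm at most $n^t$. We use this for $t=(p_0/p_1)^i$, $i=1,2,\dots$, until the exponent exceeds $q$. There are $O(\log q)$ factors, and the values of $t$ have a bounded sum. ∎

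In the full algorithm we take $q=C_3d\ell$ for a large universal $C_3$. Each draw from $\lambda_y$ fails if $\|y\|>R$, and otherwise uses Proposition 3.7 with failure probability $e^{-\ell}$.

**Algorithm 3: Dominated RGO**

1. Use Theorem 2.3 to draw $X$ within total variation distance $\varepsilon_0=\varepsilon/(40n^{C_2})$ of $\pi_g$. Fail if $\|X\|>R$.
2. Draw $y\sim\mathcal N(X,h^2I)$, and then $x\sim\lambda_y$.
3. Apply $nJ$ half-steps to $(x,y)$.
4. Draw a new $x\sim\lambda_y$. Fail if $\|x\|>R$, and independently fail with probability $\varepsilon/4$. Otherwise return $x$.

**Theorem 4.5.** Let $\alpha=1$, $f\in C^2$ and $\eta L_1\le1/2$. Algorithm 3 is a dominated RGO with failure probability $\varepsilon$. For every $\theta>0$, it can be run with at most

$$C(1+N_*)\log^8(d/\varepsilon)+C_\theta(d/\varepsilon)^\theta$$

queries beyond those of Lemma 2.2.

*Proof.* Let $k_x(y)=\lambda_y(x)/\pi_g(x)$. This is the density of $\mathcal N(x,h^2I)$ relative to the $y$-marginal of $\mu$, so $\|k_x\|_1=1$. For $\|x\|\le R$, the Hessian bounds give $\lambda_y(x)\le h^{-d}$ and $\pi_g(x)\ge e^{-CR^2}$. Thus $k_x\le e^q$, and so $\|k_x\|_{q'}\le e$.

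After step 1, the law of $X$ is at most $\pi_g+\varrho$, where $\varrho$ is a positive measure of mass at most $\varepsilon_0$ on the ball of radius $R$. After step 2, the density relative to $\mu$ is at most $1+\rho$, where $\rho=\int k_x\,\varrho(dx)$ has $\|\rho\|_{q'}\le e\varepsilon_0$. The output density relative to $\pi_g$ is therefore at most

$$(1-\varepsilon/4)\int(1+T^J\rho)\,k_x\,d\mu\le(1-\varepsilon/4)\big(1+e^2n^{C_2}\varepsilon_0\big)\le1.$$

If $X$ had law exactly $\pi_g$, the law before each half-step would be at most $\mu$. The actual failure probability is thus at most $\varepsilon_0+CnJe^{-\ell}+\varepsilon/4\le\varepsilon$. Finally, $nJ\le C\ell^2/h\le C\ell^6(1+N_*)$, and each half-step costs $O(\ell^2)$ queries. ∎

**Corollary 4.6.** Consider densities proportional to $e^{-F}$ with $F\in C^2$, $\frac12I\preceq\nabla^2F\preceq\frac32I$ and $\|\nabla F(0)\|\le d$. For $d^{-10}\le\varepsilon\le1$, the optimal expected number of queries for sampling with max-divergence at most $\varepsilon$ is $\tilde\Theta(d^{1/4})$.

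*Proof.* For the upper bound, repeat Algorithm 3, with failure probability $\varepsilon/2$ and a small $\theta$, until it succeeds. The lower bound is Theorem 3.5 with $\alpha=1$ and $\beta=1/2$, whose hard potentials belong to this class. ∎

## 5 Conclusions

A pointwise accurate RGO for a semi-smooth potential is cheap precisely up to the stepsize $\eta_*$, ignoring logarithms. Beyond it, the cost is at least $\tilde\Omega(\sqrt{\eta/\eta_*})$. For smooth potentials, Algorithm 3 attains this rate up to a subpolynomial initialization cost. The dimension exponent of well-conditioned log-concave sampling, which is $0$ in total variation, is thus $1/4$ in max-divergence.

Our upper bound counts queries and makes no claim about running time. Two questions remain open. The lower bound covers zero-error samplers, but we do not attain $d^{1/4}$ with zero error. For $\alpha<1$, we match the threshold $\eta_*$ but not the growth rate above it.

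## A Technical results

We use the following standard facts. For (F2), see Bakry et al. (2014).

**(F1)** Relative entropy is jointly convex and satisfies the chain rule and data processing. It increases when its second argument decreases. Moreover,

$$H(\rho|\nu)=\sup_\psi\Big\{\int\psi\,d\rho-\log\int e^\psi d\nu\Big\}.$$

**(F2)** Let $\lambda\propto e^{-F}$ with $a_1I\preceq\nabla^2F\preceq a_2I$ and $a_1>0$. Then $a_2^{-1}I\preceq\operatorname{Cov}\lambda\preceq a_1^{-1}I$, and $\lambda*\mathcal N(0,tI)$ satisfies the log-Sobolev inequality with constant $a_1^{-1}+t$ for $t\ge0$. Any $\lambda$ with log-Sobolev constant $C_{\rm LSI}$ satisfies

$$W_2^2(\rho,\lambda)\le2C_{\rm LSI}H(\rho|\lambda)\le C_{\rm LSI}^2\,\mathbb E_\rho\|\nabla\log(\rho/\lambda)\|^2.$$

**(F3)** (Maurey–Pisier inequality.) For independent $Z,Z'\sim\gamma$,

$$\mathbb E\,e^{t(g(Z')-g(Z))}\le\mathbb E\exp\big(\pi^2t^2\|\nabla g(Z)\|^2/8\big).$$

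## B Missing proofs

### B.1 Proof of Lemma 2.2

For any $w$, the substitution gives

$$\nabla g(z)=\sqrt\eta\,\big(f'(w+\sqrt\eta z)+(w-y)/\eta\big),$$

which has Hölder constant $\beta$. Iterate $w_0=y$, $w_{j+1}=y-\eta f'(w_j)$, and let $s_j$ be the value of $\|\nabla g(0)\|$ for $w=w_j$. Then $\|w_{j+1}-w_j\|=\sqrt\eta s_j$ and

$$s_{j+1}=\sqrt\eta\|f'(w_{j+1})-f'(w_j)\|\le\beta s_j^\alpha\le\beta\max(1,s_j).$$

The claim follows since $\beta\le1/2$. ∎

### B.2 Proof of Lemma 3.1

The field is stationary. Its spectral measure is the law of $\omega/r$, where $\omega$ has i.i.d. symmetric coordinates with a Schwartz density. This gives smooth paths. A nonzero linear functional of jets at distinct points has a nonzero analytic Fourier transform, and hence positive variance.

For unit vectors $u_i$, Hölder's and Rosenthal's inequalities give $\operatorname{Var}(\partial_{u_1}\cdots\partial_{u_m}\Xi_r)\le Cr^{-2m}$ for $m\le3$. For $m\le2$, the process $r^m\partial_u^m\Xi_r(x)$, indexed by $\|x\|\le4\sqrt d$ and $\|u\|=1$, thus has bounded variance. Its canonical metric is at most $C(\|x-x'\|/r+\|u-u'\|)$, so its covering number at scale $\delta\le1$ is at most $(Cd^2/\delta)^{2d}$.

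Dudley's inequality bounds the expected supremum of its absolute value by $C\sqrt{d\log d}$. Gaussian concentration gives the stated probability. ∎

### B.3 Proof of Lemma 3.3

Apply Lemma 3.1 at all $J+1$ scales. With probability at least $1-4^{-d}$, on the ball of radius $4\sqrt d$,

$$|\Xi|\le C\Gamma\sqrt d,\qquad\|\nabla\Xi\|\le C\Gamma,\qquad\|\nabla^2\Xi\|\le C\Gamma/r_1.$$

By (3), every $\phi_{u,A}$ obeys the same bounds. Since $\|\nabla^m\chi\|\le Cd^{-m/2}$ for $m\le2$, so do $g_0$ and $g_{u,A}$, on all of $\mathbb R^d$. Their gradient increments over a distance $t$ are at most

$$C\Gamma\min(1,t/r_1)\le Cc_2\beta t^\alpha\le\beta t^\alpha.$$

For small $c_2$ we also have $|g_0|\le d/1000$, so $\pi_{g_0}\le e^{d/500}\gamma$. Gaussian concentration gives $\gamma(E^c)\le2e^{-d/100}$ and $\gamma(\langle u,x\rangle>\sqrt d/5)\le e^{-d/50}$.

The first of these proves the first part of (4). The second shows that $\phi_{u,A}=0$ with $\pi_{g_0}$-probability at least $1/2$. The normalizing constant of $g_{u,A}$ is therefore at least half that of $g_0$. Since $g_{u,A}=g_0+K$ on $E_u$, the second part follows. ∎

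### B.4 Proof of Proposition 3.7

After Lemma 2.2, $\|\nabla g(z)\|\le\delta(1+\|z\|/\sqrt d)$ with $\delta=2\beta d^{\alpha/2}$. In one trial, draw independent $Z,Z'\sim\gamma$, put $\Delta=g(Z')-g(Z)$, and accept $Z$ with probability $\min(1,e^{\Delta-1})$.

The accepted measure is at most $s\pi_g$, where $s=\mathbb Ee^{\Delta-1}\ge1/e$. Its mass $s'$ is at least $1/(2e)$ by symmetry. With $t=1/(4\delta)\ge1$, (F3) gives

$$s-s'\le\mathbb Ee^{t(\Delta-1)}\le2e^{-t}.$$

For small $c$ this implies $s'\ge(1-\varepsilon/2)s$.

Return the first accepted point among $O(\log(1/\varepsilon))$ trials. Its law is at most $(s/s')\pi_g$ and has mass at least $1-\varepsilon/2$. Discarding it with probability $\varepsilon/2$ makes the sampler dominated. ∎

### B.5 Proof of Lemma 4.2

Replacing the resampling by the exact conditional law can only decrease $\mathcal E$, so assume it is exact. Extend $Q$ to the intermediate point $s$ as in Lemma 4.1(c), and split $\mathcal E=\mathcal E_1+\mathcal E_2$ between the two stages.

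Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and let $\rho_t=\pi_VP_t$. For $t\le h$, its log-Sobolev constant is at most $3$. For $\psi\in C_c^\infty$, put $u_t=P_{h-t}e^{\psi/2}$ and $p(t)=1+e^{(h-t)/3}$. Gross's computation gives

$$\Big(\int u_t^p\,d\rho_t\Big)\frac d{dt}\log\|u_t\|_{L^p(\rho_t)}=\frac{p-1}2\int u_t^{p-2}\|\nabla u_t\|^2d\rho_t+\frac{\dot p}{p^2}\operatorname{Ent}_{\rho_t}(u_t^p)\ge0.$$

Using this and (F1) twice,

$$\mathbb E_Q\psi(s)\le2\mathcal E_1+2\mathbb E_Q\log u_0(z)\le2\mathcal E_1+\frac{2D}{p(0)}+\log\int e^\psi d\rho_h.$$

Hence $H(Q_s|\rho_h)\le(1-h/7)D+2\mathcal E_1$. The second stage adds at most $\mathcal E_2$, which proves the first claim.

Let $\bar m(s)$ be the mean of the exact resampling law. By (F2),

$$\|\mathbb E_Q(s-z)\|^2\le2h\mathcal E_1,\qquad\|\mathbb E_Q(z'-\bar m(s))\|^2\le2h\mathcal E_2.$$

The Jacobian of $\bar m$ is the conditional covariance divided by $h$. So $\bar m(s)-s$ is $\frac32h$-Lipschitz, and it has mean zero under $\rho_h$. Thus $\|\mathbb E_Q(\bar m(s)-s)\|^2\le Ch^2H(Q_s|\rho_h)$. Adding the three terms proves the second claim. ∎

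### B.6 Proof of Lemma 4.3

Write $D=D(\nu)$ and $B=B(\nu)$. By (F2),

$$\|m(y)-m(\tilde y)\|\le\frac{\|y-\tilde y\|}{1+h^2/2},\qquad W_2\big(\lambda_y,\ \lambda_{\tilde y}+(y-\tilde y)\big)\le\tfrac32h^2\|y-\tilde y\|, \tag{10}$$

where the sum denotes a translate. For the second bound, note that the gradients of the two potentials differ by at most $\frac32\|y-\tilde y\|$.

Let $k=\lceil16/h^2\rceil$. Run the stationary Gibbs sampler of $\nu$, indexed backward as $X_k,Y_k,X_{k-1},\dots,X_1,Y_1$. We couple it to a second sequence with $\tilde X_k\sim\pi_g$. Put $\Delta_j=X_j-\tilde X_j$ and $v_j=\mathbb E\|\Delta_j\|^2$. An optimal initial coupling gives $v_k\le4H(\nu|\mu)$. For $j\ge2$, proceed as follows, conditionally on the past.

- Couple $Y_j$ optimally with $X_j+h\xi_j$, where $\xi_j\sim\gamma$. Set $\tilde Y_j=\tilde X_j+h\xi_j+\Delta_j/j$.
- Couple $X_{j-1}$ optimally with a sample of $\lambda_{Y_j}$, and couple that sample optimally with $\tilde X_{j-1}\sim\lambda_{\tilde Y_j}$.

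Finally, set $\tilde Y_1=Y_1$.

Split each conditional second moment into its squared mean and its variance. Young's inequality with $t=1/(4j)$, together with (F2) and (10), gives

$$\mathbb E\|Y_j-\tilde Y_j\|^2\le(1+t)(1-1/j)^2v_j+(1+1/t)h^4B+2h^2D,$$

$$v_{j-1}\le\Big(\frac{1+t}{(1+h^2/2)^2}+5h^4\Big)\mathbb E\|Y_j-\tilde Y_j\|^2+(1+1/t)h^4B+4h^2D.$$

Since $h$ is small, the first coefficient in the second line is at most $1+t$. Also $(1+t)^2\le(1-1/j)^{-1/2}$ and $jh^2\le17$. Thus

$$v_{j-1}\le(1-1/j)^{3/2}v_j+Ch^2(D+B),$$

and iterating gives $v_j\le(j/k)^{3/2}v_k+Cjh^2(D+B)$.

Now compare the second sequence with the stationary Gibbs sampler of $\mu$. Its initial law and its $x$-updates agree with that sampler. For $j\ge2$, its $y$-update contributes at most $v_j/(2h^2j^2)$ to the relative entropy. The last update contributes at most $D+v_1/h^2+h^2B/2$. By (F1),

$$H(\nu_y|\mu_y)\le D+B+\sum_{j=1}^k\frac{v_j}{h^2j^2}\le\frac{2v_k}{kh^2}+C(D+B)\log k.$$

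The first term on the right is at most $\frac12H(\nu|\mu)$. Since $H(\nu|\mu)\le H(\nu_y|\mu_y)+D$, the lemma follows. ∎
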